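# Early-Stopped Mirror Descent Is a Universal Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped mirror descent is known to match many guarantees of explicit regularization. Vaškevičius, Kanade and Rebeschini raised the possibility that it can do more. We determine which estimators it can produce. Consider least squares with a fixed design, or with a random design that has an intercept and centered features, of constant rank at least three. We prove that *every* measurable function of $(Z^{\mathsf T}Z,Z^{\mathsf T}y)$ is approximated in probability by mirror descent on the unregularized empirical risk, stopped at a deterministic time. The mirror map is smooth, strongly convex and chosen before the data are seen. Consequently, under Gaussian noise and fixed design, early stopping comes arbitrarily close to the exact minimax risk over every bounded parameter set, convex or not. We also show that ordinary gradient descent has excess risk $O(1/n)$ in a model where every data-independent penalty, even a non-convex one with oracle tuning, incurs $\Omega(1/(\sqrt n\log n))$. Finally, universality fails without an assumption on the design.

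## 1 Introduction

In least squares regression, one observes a design matrix $Z\in\mathbb R^{n\times m}$ and responses $y\in\mathbb R^n$. The empirical risk of a parameter $\alpha\in\mathbb R^m$ and its gradient are

$$R_n(\alpha)=\tfrac1n\|Z\alpha-y\|_2^2,\qquad \nabla R_n(\alpha)=Q\alpha-q,\qquad\text{where } Q=\tfrac2nZ^{\mathsf T}Z,\quad q=\tfrac2nZ^{\mathsf T}y .$$

*Explicit* regularization minimizes $R_n$ together with a penalty or a constraint. *Implicit* regularization runs an optimization algorithm on $R_n$ itself and stops it early. When the algorithm is mirror descent, a convex mirror map plays the role of the penalty.

Vaškevičius, Kanade and Rebeschini [1] gave a general statistical analysis of the second approach. They showed that the iterates remain in a Bregman ball around the unknown parameter until they satisfy an offset condition, which yields excess risk bounds. This ball need not be convex, and the statistician cannot write it down. Their paper therefore closes by suggesting that early stopping might solve problems beyond the reach of tractable explicit regularization.

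Later work on general mirror maps has mostly shown that early stopping matches an associated convex program (cf. Section 2.1). There are reasons to expect that little more is possible. The loss is a convex quadratic, the dual dynamics are non-expansive, and each iterate minimizes a convex function among all parameters with the same fitted values.

In this paper, we show that these properties place no restriction on what can be approximated. Mirror descent sees the data only through $\omega=(Q,q)$, so its iterates are functions of $\omega$. For a large class of designs we prove the converse: every measurable function of $\omega$ is a limit in probability of early-stopped mirror descent estimators. Examples include best subset selection, least squares over non-convex sets, and posterior means under Gaussian noise. No parameters are added to the model, and the result holds in continuous time, so it does not rely on large steps.

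### 1.1 Background

**Mirror descent.** We call a mirror map $\psi:\mathbb R^m\to\mathbb R$ *regular* if it is infinitely differentiable and $cI\preceq\nabla^2\psi\preceq CI$ for some $0<c\le C<\infty$. Starting from $\alpha_0=\arg\min\psi$, the continuous-time and discrete-time updates are

$$\frac{d}{dt}\nabla\psi(\alpha_t)=-\nabla R_n(\alpha_t)\qquad\text{and}\qquad \nabla\psi(\alpha_{t+1})=\nabla\psi(\alpha_t)-\eta\nabla R_n(\alpha_t).\tag{1}$$

**Anchored designs.** The pair $(Z,y)$ may have any law. In particular, it may be a mixture over many regression problems.

**Definition 1.** The design is *anchored* if the rank of $Z$ is almost surely equal to a constant that is at least $3$, and there are deterministic vectors $\alpha^\circ$ and $p\ne0$ with $Q\alpha^\circ=p$ almost surely.

Every fixed design of rank at least $3$ is anchored. So is a random design consisting of an intercept and empirically centered features, provided that the raw features have a joint density and $\min(n,m)\ge3$. There $\alpha^\circ$ is the intercept direction. Both examples allow $m\gg n$.

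The updates (1) are covariant under linear changes of the parameter. In a basis formed by a suitable multiple of $\alpha^\circ$ and a basis of $p^\perp$, an anchored problem takes the form

$$Q=\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\qquad q=(\zeta,b),\qquad b\in W:=\operatorname{range}\Sigma,\qquad k:=\dim W\ge2 .\tag{2}$$

We use these coordinates in Sections 2 and 3, and write $\sigma_e=e^{\mathsf T}\Sigma e$.

**Dual dynamics.** Let $V=\mathbb R\times W$. For a convex $\Psi:\mathbb R^m\to\mathbb R$, a *$\Psi$-trajectory* is a solution $u_t=(s_t,x_t)\in V$ of

$$\dot u_t\in q-Q\,\partial\Psi(u_t).\tag{3}$$

If $\Psi$ is the convex conjugate of $\psi$, then $u_t=\nabla\psi(\alpha_t)$ is the trajectory from $0$. Equation (3) is the subgradient flow of a convex function on $V$ for the norm $\|u\|_V^2=u^{\mathsf T}Q^+u$. Hence there is a unique trajectory from each point, and the distance between two trajectories is non-increasing [2, Theorem 3.1]. We will also use *locality*: if $\Psi'\ge\Psi$ and the two functions agree along a $\Psi$-trajectory, then it is a $\Psi'$-trajectory too. Indeed, $\partial\Psi\subseteq\partial\Psi'$ wherever they agree.

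**Cyclic projections.** In a finite-dimensional Hilbert space, cyclic projections onto finitely many closed convex sets with a common point converge to a point of the intersection [3]. If the sets are subspaces, the limit is the projection of the starting point onto the intersection [4].

## 2 Summary of Techniques and Main Results

We first construct a *polyhedral* $\Psi$, that is, a maximum of finitely many affine *pieces*, and smooth it at the end. A trajectory *outputs $f$ at time $T$* if $\Psi$ is affine with gradient $f$ in a neighborhood of $u_T$.

One convex function has to steer the trajectories of all datasets at once, and convexity prevents us from editing it freely near each of them. We therefore build it backwards in time. The following lemma shows that a steep new piece inserts a straight segment *before* an existing trajectory without changing the output.

**Lemma 1.** *Fix $\omega$, a vector $v=(1,e)$, a number $c$ and a polyhedral $\Psi$. Set*

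$$\Psi_\rho(u)=\max\{\Psi(u),\ \rho(c-\langle v,u\rangle)-\sqrt\rho\}.$$

*Let $(u_t)$ be a $\Psi$-trajectory that outputs $f$ at time $T>0$ and satisfies $\langle v,u_t\rangle>c$ for $0<t\le T$.*

1. *For all large $\rho$, $(u_t)_{t\le T}$ is a $\Psi_\rho$-trajectory that outputs $f$ at time $T$.*
2. *Suppose that $\langle v,u_0\rangle=c$, and let $p_\rho\in V$ satisfy $\limsup_{\rho\to\infty}\langle v,p_\rho\rangle<c$. Suppose that the line $t\mapsto p_\rho+t(q+\rho Qv)$ meets the hyperplane $\{\langle v,\cdot\rangle=c\}$ at a time $\tau_\rho\to\tau$ and at a point $p'_\rho\to u_0$. Then, for all large $\rho$, the $\Psi_\rho$-trajectory from $p_\rho$ outputs $f$ at time $\tau+T$. Until then, it consists of a segment of this line followed by a path within distance $o(1)$ of $\{u_t:0\le t\le T\}$.*

*Proof.* Choose $T'>T$ such that $\langle v,u_t\rangle\ge c$ on $[0,T']$. On the half-space $\{\langle v,\cdot\rangle\ge c\}$, the new piece is at most $-\sqrt\rho$. Thus, for large $\rho$, we have $\Psi_\rho=\Psi$ along $(u_t)_{t\le T'}$ and on a fixed neighborhood of $u_T$. Locality gives the first part.

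For the second part, consider the points $p'_\rho-r(q+\rho Qv)$ with $r\ge\rho^{-5/4}$. Since $v^{\mathsf T}Qv\ge1$, for large $\rho$ the new piece has value

$$\rho r\langle v,q+\rho Qv\rangle-\sqrt\rho\ \ge\ r\rho^2/2$$

at all these points, whereas $\Psi=O(1+r\rho)$. The new piece therefore dominates there, and the trajectory follows the line until time $t_\rho=\tau_\rho-\rho^{-5/4}$. This time is positive because $\rho\tau_\rho$ is bounded away from zero.

The position at time $t_\rho$ is $p'_\rho+O(\rho^{-1/4})=u_0+o(1)$. By non-expansiveness, the position at time $t_\rho+t$ is $u_t+o(1)$, uniformly in $t\in[0,T']$. Both claims follow because $t_\rho\to\tau$. ∎

The coordinate $s$ serves as a clock. Lemma 1 gives us two elementary operations on the remaining coordinates $x$, and their compositions can test whether $\omega$ lies in a given small set. If it does, we throw the trajectory far ahead of the clock, into a region where $\nabla\Psi$ is the desired estimate. It stays there while the other trajectories undergo further tests. A finite list of such tests approximates any estimator.

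**Summary of contributions:**

1. For anchored designs, we identify the closure of the class of early-stopped mirror descent estimators. It consists of all measurable functions of $\omega$ (Theorem 1).
2. In Gaussian regression with fixed design, early stopping matches the risk function of any estimator on any bounded set, up to an arbitrarily small error (Theorem 2). Convex penalties cannot do this.
3. Ordinary gradient descent can be polynomially better than every data-independent penalty (Theorem 3). Together with Theorem 2, this confirms the suggestion made in [1].
4. For uncentered Gaussian designs with $n\ll m$, universality fails (Theorem 4).

### 2.1 Comparison with Related Work

Early stopping has been compared with an associated convex program in [1, 5, 6, 7, 8]. The minimax result closest to ours is due to Wegel, Kur and Rebeschini [9]. They prove optimality up to constant factors, at an oracle stopping time, over convex bodies whose local Gaussian width is controlled by their local entropy. Theorem 2 removes convexity, the width condition, the constant factor and the oracle. Their mirror maps, however, are explicit and start from zero. Ours come from an existence proof, with no bound on their condition number or description length.

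Gradient descent avoids the saturation of ridge regression [10] and can be polynomially better than it [11]. Inverse scale space dynamics similarly remove the bias of the lasso [12]. These comparisons concern particular penalties. Results against arbitrary regularizers are known in stochastic convex optimization for specially constructed losses [13, 14]. Theorem 3 gives such a separation for the squared loss with Gaussian data. Barriers for convex penalties under Gaussian designs are studied in [15], and Theorem 4 is in the same spirit.

The universality theorem of Srebro, Sridharan and Tewari [16] says that online mirror descent has nearly optimal regret on convex problems. Our use of the word is closer to [17, 18, 19], where gradient methods emulate learning algorithms on purpose-built neural networks. In our setting the model and its convex loss are given, and only the mirror map is chosen.

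Several ingredients of the proof have precedents. The view of mirror flow as a dual subgradient flow is used in [20]. A clock coordinate appears in the instability construction of [21]. Computing with one register through successive maxima resembles the max-min strings of Hanin and Sellke [22].

## 3 Main Results

**Theorem 1.** *Suppose that the design is anchored. Let $\widehat\alpha=\widehat\alpha(Q,q)\in\mathbb R^m$ be measurable, and fix $\varepsilon>0$. There is a deterministic regular mirror map $\psi$, minimized at a multiple of $\alpha^\circ$, whose continuous-time iterate at time one satisfies*

$$\mathbb P\big(\|\alpha_1-\widehat\alpha\|_2<\varepsilon\big)>1-\varepsilon .$$

*For every sufficiently large $N$, the same holds for the $N$-th discrete-time iterate with step-size $\eta=1/N$.*

We make three comments before the proof. First, the theorem approximates the whole parameter vector, including its component in the kernel of $Z$. Second, $\psi$ depends on $\widehat\alpha$, on $\varepsilon$ and on the law of the data, but not on their realization. Applying the theorem to a mixture gives one map for any finite family of laws with a common anchor and rank. Third, the initialization may be far from zero. This is unavoidable in general, since $R_n(\alpha_1)\le R_n(\alpha_0)$.

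**Preliminary reductions.** For $\Sigma$ of rank $k$, the function $E\mapsto\det(E^{\mathsf T}\Sigma E)$ is a non-zero polynomial on $\mathbb R^{(m-1)\times k}$. By Fubini's theorem, there is a deterministic $E$ for which $M=E^{\mathsf T}\Sigma E$ is almost surely invertible. By Lusin's theorem, there is a compact set $\Omega$ of probability at least $1-\varepsilon/3$ on which (2) holds, $M$ is invertible and $\widehat\alpha$ is continuous. We condition on $\omega\in\Omega$ until the last step of the proof. All random quantities below are measurable functions of $\omega$. For trajectories, this follows from the smooth approximation in (7).

Let $F$ be a random vector with finitely many values, and let $A\in\mathbb R$. A polyhedral $\Psi$ is *$A$-admissible* if the gradient of each piece has first coordinate at most $A$. A deterministic pair $(\Psi,T)$ *succeeds from* $X\in W$ if the trajectory from $(0,X)$ outputs $F$ at time $T>0$ and has $s_t>0$ for $0<t\le T$. For a random $X\in W$, define

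$$\pi_{F,A}(X)=\sup\big\{\mathbb P\big((\Psi,T)\text{ succeeds from }X\big):\ \Psi\text{ is $A$-admissible},\ T>0\big\}.$$

We write $X\rightsquigarrow X'$ if $\pi_{F,A}(X)\ge\pi_{F,A}(X')$ for all $F$ and $A$. This relation is transitive, and it can be read as "$X$ can be transformed into $X'$".

Admissibility is preserved by adding the piece of Lemma 1 with large $\rho$, and by translating the argument of $\Psi$ along the first axis. We always apply Lemma 1 separately to each $\omega$. Fatou's lemma then lets us choose a deterministic $\rho$ at an arbitrarily small cost in probability.

The next lemma supplies the half-space condition that Lemma 1 requires.

**Lemma 2.** *Let $U=(S,X)\in V$ be random, let $v=(1,e)$ and let $\delta>0$. Suppose that $(\Psi,T)$ succeeds from $X$ with probability $\pi$. By adding a piece with gradient $(-\rho,0)$, with $\rho$ arbitrarily large, and translating along the first axis, we can ensure the following. With probability at least $\pi-\delta$, the trajectory from $U$ outputs $F$ at time $T$ and satisfies*

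$$s_t>S\quad\text{and}\quad\langle v,u_t\rangle>\langle v,U\rangle\qquad\text{for }0<t\le T.$$

*If $U=0$, we can also ensure that only the new piece is active at $0$.*

*Proof.* Let $(\bar u_t)$ be the original trajectory from $(0,X)$, and put $p=U-(\lambda,0)$. For a large deterministic $\lambda$, outside an event of probability $\delta/2$, the first coordinate of $p$ is negative and $\langle v,p\rangle<\min_{t\le T}\langle v,\bar u_t\rangle$.

Apply Lemma 1(2) with normal $(1,0)$, $c=0$, $p_\rho=p$ and $\tau=0$. For large $\rho$, both $s$ and $\langle v,u\rangle$ increase along the segment, whose velocity is $q+(\rho,0)$. Afterwards the path stays close to $(\bar u_t)$, so both remain above their initial values. Now translate by $(\lambda,0)$. If $U=0$, then $p$ is deterministic, and the new piece strictly dominates at $p$ for large $\rho$. ∎

We can now derive the rules from which all our transformations are built.

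**Lemma 3.** *Let $X\in W$ be random, and let $e\in\mathbb R^{m-1}$, $c\in\mathbb R$ and $\tau>0$ be deterministic.*

1. *(Limits.) If $X\rightsquigarrow X_j$ for all $j$ and $X_j\to X'$ almost surely, then $X\rightsquigarrow X'$.*
2. *(Pushing.) $X\rightsquigarrow X+\mu\Sigma e$, where $\mu=(c-e^{\mathsf T}X)_+/(1+\sigma_e)$.*
3. *(Waiting.) $X\rightsquigarrow X+\tau b-\mu\Sigma e$, where $\mu=(\tau\zeta+e^{\mathsf T}(X+\tau b))/(1+\sigma_e)$.*

*Proof.* Fix $F$ and $A$, and write $\pi=\pi_{F,A}$.

*Limits.* Take any admissible pair. On the event that it succeeds from $X'$, apply Lemma 1(2) with normal $(1,0)$, $c=0$, $\rho=j$ and $p_j=(-1,X_j)$. For large $j$, the new trajectory outputs $F$ at time $T$ and has $s_t>-1$ for $0<t\le T$. Translating by $(1,0)$ gives $\liminf_j\pi(X_j)\ge\pi(X')$.

*Pushing.* Put $v=(1,e)$ and $U=(0,X)+\mu Qv=(\mu,X+\mu\Sigma e)$. Then $\langle v,U\rangle=\max(c,e^{\mathsf T}X)$. Take a nearly optimal pair for $X+\mu\Sigma e$, and modify it by Lemma 2 for this $U$ and $v$. Then add the piece of Lemma 1 with parameters $v$ and $c$.

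If $\mu=0$, then $U=(0,X)$ and Lemma 1(1) applies. If $\mu>0$, Lemma 1(2) applies with $p_\rho=(0,X)$ and limiting time zero. In that case $s$ increases along the segment and is at least $\mu-o(1)$ afterwards. In both cases the new pair succeeds from $X$, which proves the rule.

Replacing $(e,c)$ by $(w/N,N)$ and letting $N\to\infty$, we obtain the consequence

$$X\rightsquigarrow X+\Sigma w\qquad\text{for every deterministic }w.\tag{4}$$

*Waiting.* Put $v=(1,e)$, $X'=X+\tau b-\mu\Sigma e$ and $U=(0,X)+\tau q-\mu Qv$. Then $\langle v,U\rangle=0$, and the second component of $U$ is $X'$. Take a nearly optimal pair for $X'$, and modify it by Lemma 2 for this $U$ and $v$.

Let $p_\rho=(0,X)-\rho\tau Qv$. The line in Lemma 1 is

$$t\mapsto(0,X)+tq+\rho(t-\tau)Qv.$$

It meets $\{\langle v,\cdot\rangle=0\}$ at a time $\tau_\rho$ with $\rho(\tau_\rho-\tau)\to-\mu$, so the meeting point tends to $U$. Lemma 1(2) gives the output $F$ at the deterministic time $\tau+T$. The clock starts at $-\rho\tau$, increases along the segment, and is $O(1)$ afterwards. Translating by $(\rho\tau,0)$ yields

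$$\liminf_{\rho\to\infty}\pi(X-\rho\tau\Sigma e)\ge\pi(X').$$

By (4), $\pi(X)\ge\pi(X-\rho\tau\Sigma e)$ for every $\rho$. ∎

Next we use these rules to test the data. Identify $x\in W$ with $z=E^{\mathsf T}x\in\mathbb R^k$, which is a bijection because $M$ is invertible. Put $\beta=E^{\mathsf T}b$ and $\Gamma=E^{\mathsf T}\Sigma$, so that $\Gamma E=M$. Equip $\mathbb R^k$ with the random inner product $\langle z,z'\rangle_*=z^{\mathsf T}M^{-1}z'$. All projections below refer to this inner product. For a deterministic $d\ne0$, write $\hat d=d/\|d\|_*$.

Let $\chi(\omega)$ be the vector that lists $\zeta$, the entries of $M^{-1}\beta$ and $M^{-1}\Gamma$, and the numbers $\|\mathbf e_i+\mathbf e_j\|_*^2$ for $i\le j$, where the $\mathbf e_i$ are the standard basis vectors. It determines $M$, and hence $\omega$, because $\Sigma=\Gamma^{\mathsf T}M^{-1}\Gamma$ and $b=\Gamma^{\mathsf T}M^{-1}\beta$. A *box* is the preimage in $\Omega$ of a product of closed bounded intervals under $\chi$. Since $\chi$ is continuous and injective on the compact set $\Omega$, every point has arbitrarily small box neighborhoods.

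**Lemma 4.** *For every box $G$ there is a random variable $h_G\ge0$, vanishing exactly on $G$, such that $0\rightsquigarrow Nh_G\hat d$ for all $N>0$ and $d\ne0$.*

*Proof.* *Step 1: a scalar register.* Push with parameters $(NEa,Nc)$, where $a\in\mathbb R^k\setminus\{0\}$, and let $N\to\infty$. This gives

$$z\rightsquigarrow z+\frac{(c-a^{\mathsf T}z)_+}{a^{\mathsf T}Ma}\,Ma,$$

which is the projection onto $\{a^{\mathsf T}z\ge c\}$. Two opposite half-spaces give the projection onto a hyperplane. Cyclic projections and the limit rule then give the projection onto any deterministic line through the origin.

Since $k\ge2$, any non-zero $d$ and $d'$ are joined by a smooth path that avoids the origin. Project successively onto the lines through $N$ equally spaced points of this path. Consecutive angles are $O(1/N)$, so the product of their cosines tends to one. Hence $h\hat d\rightsquigarrow h\hat d'$ for every real random variable $h$. We may therefore write $h\rightsquigarrow h'$ for $h\hat d\rightsquigarrow h'\hat d$, as this does not depend on $d$. Taking $d'=-d$ shows that $h\rightsquigarrow-h$.

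*Step 2: addition.* Let $\mathcal L$ be the linear span, over all deterministic $d\ne0$ and $w$, of

$$\frac{d^{\mathsf T}M^{-1}\Gamma w}{\|d\|_*},\qquad\frac{d^{\mathsf T}M^{-1}\beta}{\|d\|_*},\qquad\frac{\zeta}{\|d\|_*}.$$

We claim that $h\rightsquigarrow h+\ell$ for all $\ell\in\mathcal L$. Since we can change signs, it suffices to treat positive multiples of the generators.

For the first generator, use (4) and project onto the line through $d$. For the second, wait with $e=0$ and project. For the third, wait with $\tau=N$ and $e=-tEd/N$, where $t>0$. As $N\to\infty$, this gives

$$z\rightsquigarrow z+N\beta+t(\zeta+o(1))Md.$$

Project onto the line through $d$, subtract $N$ times the second generator, and pass to the limit. The net effect is to add $t\|d\|_2^2\,\zeta/\|d\|_*$, which proves the claim. Taking $w=Ed$ in the first generator also shows that $1/\|d\|_*\in\mathcal L$.

*Step 3: maxima.* The point $h\hat d$ lies in the half-space $\{d^{\mathsf T}z\ge t\|d\|_2^2\}$ exactly when $h\ge t\|d\|_*$. Project alternately onto this half-space and onto the line through $d$. A point of the intersection does not move. Otherwise, each round multiplies the deficit $t\|d\|_*-h$ by the squared sine of the angle between $d$ and the normal $Md$. This factor is less than one, since $\langle d,Md\rangle_*>0$. In the limit we obtain $h\rightsquigarrow\max(h,t\|d\|_*)$. Combining this with Step 2 gives

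$$h\rightsquigarrow\max(h,\ \ell+t\|d\|_*)\qquad\text{for all }\ell\in\mathcal L,\ t\in\mathbb R,\ d\ne0.\tag{5}$$

For every coordinate $\chi_i$ and threshold $c$, there is a $d$ such that $\pm(\chi_i-c)/\|d\|_*$ has the form $\ell+t\|d\|_*$. For the coordinates $\chi_i=\|d\|_*^2$, this is the expression $\pm(\|d\|_*-c/\|d\|_*)$. For the others, take $d$ to be a standard basis vector and $t=0$. Thus $G=\{g_1\le0,\dots,g_J\le0\}$ for variables $g_j$ of this form. Set $h_G=\max(0,g_1,\dots,g_J)$ and apply (5) to $Ng_1,\dots,Ng_J$ in turn. ∎

Lemma 4 displaces the data *outside* a box. We need to displace the data *inside* it, in a direction that one piece of $\Psi$ can act on.

**Lemma 5.** *Let $\omega_0\in\Omega$ and $e=Ea$ with $a\ne0$. For every sufficiently small box $G$ containing $\omega_0$ and every $\nu>0$, we have $0\rightsquigarrow-\nu\mathbb 1_G\Sigma e$.*

*Proof.* Put $d=M(\omega_0)a$, and let $d_1,\dots,d_{k-1}$ be a basis of its Euclidean orthogonal complement. Let $P_\delta$ be the composition of the projections onto the half-spaces $\{(\delta d\pm d_i)^{\mathsf T}z\le0\}$, with the two signs taken consecutively for each $i$. These half-spaces intersect in the cone

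$$C_\delta=\{z:\ |d_i^{\mathsf T}z|\le-\delta\,d^{\mathsf T}z\ \text{ for all }i\}.$$

For $\delta>0$ this cone contains $-d$ in its interior, and it shrinks to the ray through $-d$ as $\delta\downarrow0$.

Let $K=\{z:\langle z,\hat d\rangle_*\ge\|z\|_*/2\}$. The map $P_0$ is a product of projections onto hyperplanes whose intersection is the line through $d$. It fixes $d$, and it maps the $*$-orthogonal complement of $d$ into itself with norm less than one. Hence $P_0$ sends $K\setminus\{0\}$ into the interior of $K$. By continuity, positive homogeneity, and compactness of $\Omega$ and of the unit sphere, there is a $\delta>0$ such that

$$P_\delta K\subseteq K\quad\text{and}\quad K\cap C_\delta=\{0\}\qquad\text{for all }\omega\in\Omega.$$

The iterates of $P_\delta$ converge to a point of $C_\delta$. They therefore converge to zero from any point of $K$, and they fix every point of $C_\delta$.

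Take $G$ so small that $-Ma\in C_\delta$ on $G$. By Lemma 4 and (4), we have $0\rightsquigarrow Nh_G\hat d-\nu Ma$. Iterate $P_\delta$ and pass to the limit. On $G$, the result is $-\nu Ma$. At any point outside $G$, the starting vector lies in $K$ for large $N$, and the result is zero. Letting $N\to\infty$ gives $0\rightsquigarrow-\nu\mathbb 1_GMa$, which is the claim in the coordinates $z$. ∎

The last lemma overwrites the output on a box and preserves it elsewhere.

**Lemma 6.** *Let $G$ and $e$ be as in Lemma 5. Let $f=(A',w)$, where $A'>A$ and $e^{\mathsf T}(b-\Sigma w)>0$ on $G$. Define $F'=f$ on $G$ and $F'=F$ elsewhere. Then $\pi_{F',A'}(0)\ge\pi_{F,A}(0)$.*

*Proof.* Take a nearly optimal $A$-admissible pair $(\Psi,T)$ for $F$, started from $0$. Let $L$ bound the Euclidean norms of the last $m-1$ gradient coordinates of its pieces. Set

$$v=(1,Ne),\qquad r=\Big(1,\,-\frac{\Sigma e}{N\sigma_e}\Big),$$

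so that $r\in V$ and $\langle v,r\rangle=0$. Since $G$ is compact and $\sigma_e>0$, we can fix $N$ so large that, on $G$,

$$\langle v,q-Qf\rangle>0\qquad\text{and}\qquad\langle f-\theta,r\rangle\ge(A'-A)/2\tag{6}$$

for every $\theta=(\theta_0,\theta_1)$ with $\theta_0\le A$ and $\|\theta_1\|_2\le L$. We now add three pieces, each at an arbitrarily small cost in probability.

First, apply Lemma 2 with $U=0$ and this $v$. The successful trajectories now satisfy $\langle v,u_t\rangle>0$ on $(0,T]$, and (6) still applies to the gradient of every piece.

Second, add the piece $\langle f,\cdot\rangle-B$. Choose $B$ so large that, outside an event of small probability, this piece is strictly inactive along the trajectory from $0$ up to time $T$. By (6), there is a deterministic $\lambda_0$ with the following property. On $G$, for all $\lambda\ge\lambda_0$, the segment

$$\lambda r+t(q-Qf),\qquad0\le t\le T,$$

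has positive first coordinate and lies where the new piece strictly dominates. This segment is therefore a trajectory that outputs $f$. Its inner product with $v$ is zero at $t=0$ and positive afterwards.

Third, add the piece of Lemma 1 with normal $v$ and $c=0$, and start from $p=(0,-\nu\mathbb 1_G\Sigma e)$. Outside $G$ we have $p=0$, and Lemma 1(1) preserves success. On $G$ we have $\langle v,p\rangle<0$ and

$$p+\lambda Qv=\lambda r\qquad\text{for}\qquad\lambda=\frac{\nu N\sigma_e}{1+N^2\sigma_e}.$$

Choose $\nu$ so that $\lambda\ge\lambda_0$ throughout $G$. Lemma 1(2), with $p_\rho=p$ and $\tau=0$, then gives success with output $f$.

The final function is $A'$-admissible. Hence $\sup_{\nu>0}\pi_{F',A'}(-\nu\mathbb 1_G\Sigma e)\ge\pi_{F,A}(0)$, and Lemma 5 completes the proof. ∎

*Proof of Theorem 1.* Fix $\omega_0\in\Omega$. Since $\Sigma\ne0$, there is an $f=(A',w)$ within $\varepsilon/4$ of $\widehat\alpha(\omega_0)$ such that $b-\Sigma w\ne0$ at $\omega_0$. Let $e$ be the value of $EE^{\mathsf T}(b-\Sigma w)$ at $\omega_0$. As $E^{\mathsf T}$ is injective on $W$, we have $e^{\mathsf T}(b-\Sigma w)>0$ at $\omega_0$. On a small box neighborhood $G$ of $\omega_0$, this inequality persists, Lemma 5 applies, and $\|f-\widehat\alpha\|_2<\varepsilon/2$.

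Choose finitely many such boxes $G_1,\dots,G_J$ covering $\Omega$, with values $f_j=(A_j,w_j)$. After slightly perturbing the $A_j$ and reordering, we may assume that $A_1<\dots<A_J$. Take $A_0<\min(A_1,\min_\Omega\zeta)$ and $F_0=(A_0,0)$. The linear function $\Psi(s,x)=A_0s$ shows that $\pi_{F_0,A_0}(0)=1$. Applying Lemma 6 to $G_1,\dots,G_J$ in turn gives an $F$ with

$$\|F-\widehat\alpha\|_2<\varepsilon/2\ \text{ on }\Omega,\qquad\pi_{F,A_J}(0)=1.$$

By Lemma 2, there is a pair $(\Psi,T)$ that succeeds from $0$ with probability at least $1-\varepsilon/3$ and has $\nabla\Psi=(-\rho,0)$ near $0$.

It remains to smooth $\Psi$. Let $\varphi_\gamma$ be a smooth symmetric probability density supported in the ball of radius $\gamma$, and put

$$\Psi^\gamma=\Psi*\varphi_\gamma+\tfrac\gamma2\|\cdot\|_2^2.$$

Its Hessian is bounded above, and bounded below by $\gamma I$, so its conjugate is regular. If $\Psi$ is $L$-Lipschitz, Jensen's inequality gives $0\le\Psi^\gamma(u)-\Psi(u)\le L\gamma+\gamma\|u\|_2^2/2$.

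Let $u_t$ and $u_t^\gamma$ be the two trajectories from a common starting point, and let $\theta_t\in\partial\Psi(u_t)$ be a subgradient realizing (3). The subgradient inequalities for $\Psi$ and $\Psi^\gamma$ give, for almost every $t$,

$$\frac12\frac d{dt}\|u_t-u_t^\gamma\|_V^2=-\langle\theta_t-\nabla\Psi^\gamma(u_t^\gamma),\,u_t-u_t^\gamma\rangle\le(\Psi^\gamma-\Psi)(u_t)\le L\gamma+\frac\gamma2\|u_t\|_2^2.\tag{7}$$

Thus $u_T^\gamma\to u_T$ as $\gamma\to0$. On the success event, $\Psi$ is affine near $u_T$, and so $\nabla\Psi^\gamma(u_T^\gamma)\to F$.

Set $\psi=(\Psi^\gamma)^*/T$. Its continuous-time iterates are $\alpha_t=\nabla\Psi^\gamma(u^\gamma_{Tt})$, where $u_0^\gamma=0$. For small $\gamma$, its minimizer is $\alpha_0=(-\rho,0)$. Taking $\gamma$ small and removing the conditioning on $\Omega$ proves the first claim.

In the dual variable, the discrete updates are the Euler scheme for an ordinary differential equation with a Lipschitz vector field. For each $\omega$, the $N$-th iterate with step-size $1/N$ therefore converges to the continuous-time iterate at time one. Fatou's lemma gives the second claim. ∎

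## 4 Selected Applications and Complements

We first turn Theorem 1 into a statement about risk. We then show that the advantage over explicit regularization is already present for the Euclidean mirror map. Finally, we examine the assumption on the design.

### 4.1 Exact Minimax Risk Over Arbitrary Sets

Let $Z$ be fixed, of rank at least $3$, and let $y=Z\alpha^\star+\xi$ with $\xi\sim N(0,\sigma^2I)$. Write

$$\mathcal R(\widehat\alpha,\alpha^\star)=\mathbb E_{\alpha^\star}\tfrac1n\|Z(\widehat\alpha-\alpha^\star)\|_2^2.$$

Let $\mathcal K$ be any non-empty bounded set, and put $B=1+\sup_{\alpha\in\mathcal K}\|Z\alpha\|_2$. To control the exceptional event in Theorem 1, we use the observable stopping time

$$t^\star=\inf\{t\ge1:\ \|Z\alpha_t-y\|_2\le\|y\|_2+B\}.$$

**Theorem 2.** *For every estimator $\widehat\alpha(y)$ and every $\varepsilon>0$, there is a regular mirror map whose continuous-time iterates satisfy*

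$$\mathcal R(\alpha_{t^\star},\alpha^\star)\le\mathcal R(\widehat\alpha,\alpha^\star)+\varepsilon\qquad\text{for all }\alpha^\star\in\mathcal K.$$

*In particular,*

$$\inf_{\psi\text{ regular}}\ \sup_{\alpha^\star\in\mathcal K}\mathcal R(\alpha_{t^\star},\alpha^\star)=\inf_{\widehat\alpha}\ \sup_{\alpha^\star\in\mathcal K}\mathcal R(\widehat\alpha,\alpha^\star).$$

*Proof.* Project $Z\widehat\alpha$ onto the centered ball of radius $B-1$, and take the conditional expectation given the sufficient statistic $q$. Neither operation increases the risk on $\mathcal K$. We may thus assume that $\widehat\alpha$ is a function of $q$ and that $\|Z\widehat\alpha\|_2\le B-1$.

Apply Theorem 1 under the law $\mathbb P_0$ given by $\alpha^\star=0$, along a sequence of accuracies tending to zero. If $\|Z(\alpha_1-\widehat\alpha)\|_2\le1$, then $t^\star=1$. Hence $Z\alpha_{t^\star}\to Z\widehat\alpha$ in $\mathbb P_0$-probability.

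The standard potential argument gives $\int_0^t(R_n(\alpha_s)-R_n(0))\,ds\le\psi(0)-\psi(\alpha_0)$ for all $t$ [1, Section 1.1]. Thus $t^\star$ is always finite, and $\|Z\alpha_{t^\star}\|_2\le2\|y\|_2+B$. By dominated convergence, $Z\alpha_{t^\star}\to Z\widehat\alpha$ in $L^4(\mathbb P_0)$.

For $\alpha^\star\in\mathcal K$, the likelihood ratio $d\mathbb P_{\alpha^\star}/d\mathbb P_0$ has second moment at most $e^{B^2/\sigma^2}$. The Cauchy–Schwarz inequality therefore gives $\mathbb E_{\alpha^\star}\|Z(\alpha_{t^\star}-\widehat\alpha)\|_2^2\to0$ uniformly on $\mathcal K$. Since the risk of $\widehat\alpha$ is bounded on $\mathcal K$, the claim follows. ∎

Convex penalties have no such property, even when they are chosen with knowledge of $Z$ and $\mathcal K$. Take $Z=I_n$, $\sigma=1$ and $\mathcal K=\{-a,a\}^n$ with $a\ge1$. The estimator $a\operatorname{sign}(y)$ has risk at most $2a^2e^{-a^2/2}$, and early stopping matches this by Theorem 2. In contrast, *every convex penalized estimator has worst-case risk at least $1/(4\pi)$.*

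To see this, let $\alpha^\star=a\theta$ for a uniform sign vector $\theta$. Put $\theta'_i=\operatorname{sign}(\xi_i)$ and $\xi'_i=\theta_i|\xi_i|$, so that $(\theta',\xi')$ has the same law as $(\theta,\xi)$. Let $\Delta$ and $\Delta'$ be the estimation errors in the two problems, and put $D=\Delta-\Delta'$. Monotonicity of the subdifferential of the penalty gives

$$\langle a(\theta-\theta')+D,\ \xi-\xi'-D\rangle\ge0.$$

Taking expectations and using Cauchy–Schwarz yields $2an\sqrt{2/\pi}\le(a+1)\sqrt{2n\,\mathbb E\|D\|_2^2}$. Hence $4\,\mathbb E\|\Delta\|_2^2\ge\mathbb E\|D\|_2^2\ge n/\pi$.

### 4.2 Gradient Descent Versus All Explicit Regularizers

Let $m=\lfloor\sqrt n/\log n\rfloor$ and $\gamma=\sqrt{m/n}$. For an unknown unit vector $\theta\in\mathbb R^m$, we observe $n$ independent samples from the factor model

$$X\sim N(0,S_\theta),\qquad S_\theta=\theta\theta^{\mathsf T}+\gamma(I-\theta\theta^{\mathsf T}),\qquad Y\mid X\sim N(\langle\theta,X\rangle,1).$$

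The out-of-sample excess risk of $\alpha$ is $\|\alpha-\theta\|_\theta^2$, where $\|x\|_\theta^2=x^{\mathsf T}S_\theta x$.

Let $\operatorname{pen}:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be any deterministic function. We say that $\alpha$ is *on the path of* $\operatorname{pen}$ if no $\alpha'$ satisfies both $\operatorname{pen}(\alpha')\le\operatorname{pen}(\alpha)$ and $R_n(\alpha')<R_n(\alpha)$. This covers the penalized and the constrained minimizers at all values of the tuning parameter.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all large $n$.*

1. *For every $\theta$, gradient descent from zero with step-size $1/4$, stopped after $\lceil2\log n\rceil$ steps, has excess risk at most $C/n$ with probability at least $0.99$.*
2. *Let $\operatorname{pen}$ be arbitrary, and let $\widehat\alpha(\theta,Z,y)$ be any measurable selection from its path, possibly using the true $\theta$. For some $\theta$, its excess risk is at least $c/(\sqrt n\log n)$ with probability at least $0.49$.*

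*Proof.* Write $\widehat S=Z^{\mathsf T}Z/n$ and $\xi=y-Z\theta$. Decompose $Z^{\mathsf T}\xi/n=g_0\theta+g$ with $g\perp\theta$. Since $m\to\infty$ and $m/n\to0$, standard Gaussian concentration shows that the event

$$\mathcal A=\big\{\tfrac12S_\theta\preceq\widehat S\preceq2S_\theta,\quad|g_0|\le\gamma,\quad\tfrac12\gamma^{3/2}\le\|g\|_2\le2\gamma^{3/2}\big\}$$

has probability $1-o(1)$.

*Upper bound.* Suppose that the first condition in $\mathcal A$ holds. The eigenvalues of $\widehat S$ then satisfy $\lambda_1\in[1/2,2]$ and $\lambda_i\le2\gamma\le1/4$ for $i\ge2$. Write $\widehat S\theta=\lambda\theta+w$ with $w\perp\theta$. Here $\lambda\ge1/2$, and unconditionally $\mathbb E\|w\|_2^2\le\gamma^3$.

An orthonormal eigenbasis $(v_i)$ satisfies $(\lambda_i-\lambda)\langle v_i,\theta\rangle=\langle v_i,w\rangle$. Therefore $\sum_{i\ge2}\langle v_i,\theta\rangle^2\le16\|w\|_2^2$. The bias-variance decomposition gives

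$$\begin{aligned}\mathbb E\big[\|\widehat S^{1/2}(\alpha_t-\theta)\|_2^2\,\big|\,Z\big]&=\sum_i\lambda_i(1-\lambda_i/2)^{2t}\langle v_i,\theta\rangle^2+\frac1n\sum_i\big(1-(1-\lambda_i/2)^t\big)^2\\&\le2(3/4)^{2t}+32\gamma\|w\|_2^2+\frac{1+mt^2\gamma^2}{n}.\end{aligned}$$

For $t=\lceil2\log n\rceil$, the right side has expectation $O(1/n)$. The claim follows from $S_\theta\preceq2\widehat S$ and Markov's inequality.

*Lower bound.* We pair each problem with a reflected copy, and show that no penalty can solve both. Draw $\theta$ uniformly from the sphere. For a small absolute constant $\kappa\in(0,1)$, put

$$\phi=\kappa\sqrt\gamma,\qquad\theta'=\theta\cos\phi+\frac g{\|g\|_2}\sin\phi.$$

Let $H$ be the reflection exchanging $\theta$ and $\theta'$, and define $\Phi(\theta,Z,y)=(\theta',ZH,y)$. This map is an involution and preserves $\mathcal A$.

It also preserves the law of $(\theta,Z,y)$. Indeed, that law is invariant under the action $(\theta,Z,y)\mapsto(O\theta,ZO^{\mathsf T},y)$ of the orthogonal group. The map $\Phi$ commutes with this action and sends each orbit to itself. Averaging over a Haar-distributed $O$ proves the assertion.

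Let $\mathcal B=\mathcal A\cap\{\|\widehat\alpha-\theta\|_\theta\le\kappa^2\gamma\}$. Suppose that a problem and its image both lie in $\mathcal B$, and call the two estimates $\alpha$ and $\alpha'$. For the first problem,

$$R_n(\theta+x)-R_n(\theta)=x^{\mathsf T}\widehat Sx-2\ell(x),\qquad\ell(x)=\langle g_0\theta+g,x\rangle.$$

On $\mathcal A$, the definitions give

$$|\ell(x)|\le3\gamma\|x\|_\theta,\qquad\|\theta'-\theta\|_\theta^2\le2\kappa^2\gamma^2,\qquad\ell(\theta'-\theta)\ge(\kappa/4-\kappa^2/2)\gamma^2.$$

Moreover, $\|\theta-\theta'\|_2^2\le\gamma$ implies $\|x\|_\theta^2\le3\|x\|_{\theta'}^2$. Thus $\|\alpha'-\theta'\|_\theta\le\sqrt3\kappa^2\gamma$. It follows that

$$R_n(\alpha)-R_n(\theta)\ge-6\kappa^2\gamma^2,\qquad R_n(\alpha')-R_n(\theta)\le\big(-\kappa/2+O(\kappa^2)\big)\gamma^2,$$

with an absolute implied constant.

For small $\kappa$ we get $R_n(\alpha')<R_n(\alpha)$, which forces $\operatorname{pen}(\alpha')>\operatorname{pen}(\alpha)$. The same argument in the reflected problem forces the opposite inequality. Hence $\mathcal B$ and $\Phi^{-1}\mathcal B$ are disjoint, and $\mathbb P(\mathcal B)\le1/2$. For some $\theta$, the excess risk therefore exceeds $\kappa^4m/n$ with probability at least $1/2-o(1)$. ∎

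### 4.3 Failure of Universality Without an Anchor

Let $Z$ have independent standard Gaussian entries, let $\alpha^\star$ be an independent uniform sign vector, and let $y=Z\alpha^\star$. Almost surely, $\alpha^\star$ is the only sign vector with $Q\alpha=q$. It is therefore a measurable function of $\omega$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds whenever $1\le n\le cm$. For every deterministic regular mirror map, with probability at least $1/3$, all iterates in (1), for all step-sizes, satisfy $\|\alpha_t-\alpha^\star\|_2>c\sqrt m$.*

*Proof.* Order the sign vectors $\theta$ by the minimum of $\psi$ over the ball of radius $c\sqrt m$ around $\theta$, and let $\Theta$ be the lowest half. For small $c$, with probability at least $1/2-e^{-\Omega(m)}$, we have $\alpha^\star\notin\Theta$ and $\|\alpha_0-\alpha^\star\|_2>c\sqrt m$. Fix such an $\alpha^\star$, and define

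$$\Lambda(g)=\max_{\theta\in\Theta}\langle g,\theta-\alpha^\star\rangle.$$

Suppose that $\|\alpha_t-\alpha^\star\|_2\le c\sqrt m$. Then $\alpha_t\ne\alpha_0$, so by (1) the vector $\nabla\psi(\alpha_t)$ is a positive multiple of $Z^{\mathsf T}z$ for a unit vector $z$. Each $\theta\in\Theta$ is within $c\sqrt m$ of a point at which $\psi\le\psi(\alpha_t)$. Convexity therefore gives

$$\Lambda(Z^{\mathsf T}z)\le2c\sqrt m\,\|Z\|_{\rm op}.\tag{8}$$

By the Sauer–Shelah lemma, $\Theta$ realizes every sign pattern on some set of $\lfloor m/2\rfloor$ coordinates. For a standard Gaussian $g$, it follows that $\mathbb E\Lambda(g)\ge\lfloor m/2\rfloor\sqrt{2/\pi}\ge m/3$. Since $\Lambda$ is $2\sqrt m$-Lipschitz, $\mathbb P(\Lambda(g)\le m/4)\le e^{-m/1152}$.

Take a union bound over a $1/50$-net of the unit sphere in $\mathbb R^n$ with at most $101^n$ points. For small $c$, with probability $1-e^{-\Omega(m)}$, we have $\|Z\|_{\rm op}\le3\sqrt m$ and $\Lambda(Z^{\mathsf T}z)\ge m/8$ for every unit $z$. This contradicts (8) when $c<1/48$. Since $m\ge1/c$, the exceptional probabilities sum to at most $1/6$ when $c$ is small enough. ∎

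## 5 Future Directions

Theorem 1 shows that, for anchored designs, convexity and smoothness of the mirror map do not by themselves limit what early stopping can approximate. Any such limit must involve quantitative properties of the map or of the initialization. Our proof gives no control of these, and we make no claim of computational efficiency for the maps it constructs. It would be useful to know which estimators remain attainable when the condition number, the initial risk and the cost of evaluating the map are polynomially bounded.

Theorems 1 and 4 also leave some designs unclassified. The main case is that of unanchored random designs with $n\ge m$. There the row space constraint behind Theorem 4 disappears, but the clock is coupled to the other coordinates in a way that depends on the data. Fixed designs of rank two also remain open.
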